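# COHERENT RISK MEASURES WITH A DISTRIBUTION–FREE RADIUS OF GLOBAL OPTIMALITY IN MIXED–INTEGER RECOURSE MODELS

Claude

*Autonomous unpublished manuscript*

We consider two-stage programs in which a coherent risk measure is applied to a mixed-integer value function. The recourse is complete and dual feasible, with rational matrix and costs. The first-stage constraint matrix and the random technology matrix have bounded integer entries. We determine all risk measures for which optimality in a ball of fixed radius implies global optimality, whatever the random data, the first-stage costs and the right-hand sides. They are the measures which, for some $k$, are additive on pairs of losses whose sums over $k$ independent copies are comonotone. The same condition characterizes proximity to the continuous relaxation and connectedness of the level sets by bounded steps. It holds for mean-CVaR and all spectral measures. On atomless spaces it fails for mean-semideviation, expectiles and entropic Value at Risk. For the mean-CVaR model, a contamination analysis on a neighbourhood of this fixed width is therefore global.

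*Keywords:* mean-CVaR model, mixed-integer value function, coherent risk measures, local and global optimality, proximity, contamination techniques

*Classification:* 90C15, 90C11, 90C31, 91G70

## 1. INTRODUCTION

Integer recourse decisions make the objective of a two-stage stochastic program nonconvex. The stability theory of such programs is therefore formulated for minimizers over a bounded neighbourhood $V$, see [21, 22]. Branda [6] applied the contamination techniques of [8] in this setting. For the mean-CVaR model with a random technology matrix, he obtained the derivative of the local optimal value and bounds on it.

A local value describes the real decision problem only if no better decision lies outside $V$. One can enlarge $V$ until it contains a level set. But the size of that set depends on the distribution, which is the very object being stressed. We ask whether one neighbourhood size suffices for all distributions, and how the answer depends on the risk measure.

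For the expected loss and finitely many scenarios, the answer is known. Hemmecke and Schultz [12] proved that test sets of two-stage integer programs are assembled from finitely many building blocks, however many scenarios there are. Norm bounds and proximity to the relaxation were obtained in [13, 7]. Separable convex objectives and continuous variables are treated in [11, 5]. This approach also applies to CVaR, whose minimization formula adds just one first-stage variable. A general risk measure couples all scenarios, and the block structure on which these results rest is lost.

We settle the question for all coherent risk measures, law invariant or not. We assume complete and dual feasible recourse with rational data, and a mixed-integer polyhedral first stage with $n$ variables. The first-stage and technology matrices have integer entries bounded by $\Delta$. The random right-hand side only has to be suitably integrable.

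We introduce the *order* of a risk measure. Order one is comonotone additivity in the sense of [20, 14], and the higher orders form a strictly increasing hierarchy. A distribution-free radius exists for all such models **if and only if the order is finite**. For order $k$ the radius is at most $(Ckn)^n\Delta^{n-1}$, where $C$ depends only on the second-stage problem. The exponent of $\Delta$ is optimal. The arithmetic assumptions on the technology matrix and the recourse costs cannot be dropped.

The proofs build on three earlier ideas. Superadditivity on the cones of a fixed subdivision was used as an optimality criterion in [16]. Periodicity of value functions goes back to Gomory [10], see also [18]. Convexity on lattice cosets was proved for pure integer programs in [9, 15], and we prove the mixed-integer version that we need. Finally, a test set valid for all costs must contain the edge directions, cf. [23].

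Section 2 presents the model, the order of a risk measure and a representation of the value function. Section 3 contains the characterization. Section 4 draws the consequences for contamination.

## 2. MEAN–RISK MODEL

### 2.1. The model and three global properties

Let $(\Omega,\mathcal F,P)$ be a probability space and $1\le p\le\infty$. Let $\mathcal R:L^p\to\mathbb R$ be a *coherent risk measure* [2]: it is monotone and sublinear, and $\mathcal R(Z+a)=\mathcal R(Z)+a$ for constants $a$. Such a functional is norm continuous [19]. The main example is the mean-CVaR objective on $L^1$,

$$\mathcal R(Z)=(1-\rho)\mathrm EZ+\rho\min_{\eta\in\mathbb R}\Big\{\eta+\frac1{1-\alpha}\mathrm E[Z-\eta]^+\Big\},\qquad \rho\in[0,1],\ \alpha\in(0,1), \tag{1}$$

where the minimum is attained at the Value at Risk [17].

We minimize

$$F(x)=c^Tx+\mathcal R\big(\Phi(h-Tx)\big)\quad\text{over}\quad X=\{x\in\mathbb Z^{n_1}\times\mathbb R^{n-n_1}:Ax\le b\}.$$

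Here $0\le n_1\le n$, the pair $(h,T)$ is random, and

$$\Phi(z)=\min\{q^Ty:\ Wy=z,\ y\in\mathbb Z_+^m\times\mathbb R_+^{m'}\},\qquad z\in\mathbb R^s .$$

Dropping all integrality constraints gives $\bar\Phi$, $\bar F$ and $\bar X$. We assume:

**(A1)** the second-stage problem is feasible for every $z$;

**(A2)** $D=\{\lambda\in\mathbb R^s:W^T\lambda\le q\}$ is nonempty;

**(A3)** $W$ and $q$ are rational;

**(A4)** the components of $h$ belong to $L^p$, and $A$ and all realizations of $T$ have integer entries of absolute value at most $\Delta$, where $\Delta\ge1$.

No independence or continuity assumption is made on $(h,T)$. A technology matrix with finitely many rational realizations reduces to (A4) by scaling the second-stage equations.

Under (A1)–(A3), $\Phi$ is finite and lower semicontinuous, and for some constant $\gamma$

$$\bar\Phi(z)=\max_{\lambda\in D}\lambda^Tz\le\Phi(z)\le\bar\Phi(z)+\gamma, \tag{2}$$

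see [4, 21].

We write $\|\cdot\|$ for the maximum norm and $\mathbb B(x,r)$ for its closed balls. For $r>0$ consider the following properties.

**(L)** Every $x\in X$ which minimizes $F$ over $X\cap\mathbb B(x,r)$ minimizes $F$ over $X$.

**(P)** If $\bar x$ minimizes $\bar F$ over $\bar X$, then $F$ has the same infimum over $X\cap\mathbb B(\bar x,r)$ as over $X$.

**(C)** Any two points of a level set $\{x\in X:F(x)\le\eta\}$ are joined by a finite chain in that set with steps of length at most $r$.

Each property persists when $r$ is increased.

### 2.2. Risk measures of finite order

**Definition 2.1.** Random variables $Y,Z$ are *$k$-comonotone* if independent copies $(Y_i,Z_i)$, $i=1,\dots,2k$, of the pair $(Y,Z)$ satisfy

$$\Big(\sum_{i\le k}Y_i-\sum_{i>k}Y_i\Big)\Big(\sum_{i\le k}Z_i-\sum_{i>k}Z_i\Big)\ge0\quad\text{a.s.} \tag{3}$$

The *order* of $\mathcal R$ is the least $k\ge1$ such that $\mathcal R(Y+Z)=\mathcal R(Y)+\mathcal R(Z)$ for all $k$-comonotone $Y,Z\in L^p$. It is infinite if there is no such $k$.

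Condition (3) holds if and only if the inequality holds for all choices of $2k$ points in the support of $(Y,Z)$. Hence it becomes stronger as $k$ grows.

The order has a geometric meaning. For a partition $E_1,\dots,E_N$ of $\Omega$ into events of positive probability, put

$$\sigma(z)=\mathcal R\Big(\sum_iz_i1_{E_i}\Big),\qquad z\in\mathbb R^N .$$

This is the support function of a compact convex set $Q$ of probability vectors, which we call a *marginal* of $\mathcal R$.

For a finite set $\mathcal A$ of vectors, call $z,z'$ *$\mathcal A$-conformal* if $(a^Tz)(a^Tz')\ge0$ for all $a\in\mathcal A$. The simple random variables with values $z_i$ and $z_i'$ on $E_i$ are $k$-comonotone exactly when $z,z'$ are $\mathcal A_k$-conformal, where

$$\mathcal A_k=\Big\{a\in\mathbb Z^N:\ \sum_ia_i=0,\ \|a\|_1\le2k\Big\}.$$

**Proposition 2.2.**

(i) The function $\sigma$ is additive on $\mathcal A$-conformal pairs if and only if $Q$ is a polytope whose edges are parallel to nonzero vectors of $\mathcal A$.

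(ii) The order of $\mathcal R$ is at most $k$ if and only if every marginal is a polytope whose edges are parallel to nonzero vectors of $\mathcal A_k$.

*Proof.* (i) Two vectors are conformal exactly when they lie in a common closed chamber of the arrangement of hyperplanes $a^\perp$, $0\ne a\in\mathcal A$. Indeed, for conformal vectors any closed chamber containing their sum will do. So additivity means that $\sigma$ is linear on every chamber.

If this holds, $Q$ is a polytope. The normal cone of an edge has dimension $N-1$ and consists of points of nondifferentiability of $\sigma$, so it lies in some $a^\perp$. Conversely, suppose the edge condition holds. Then each $z$ in an open chamber has a unique maximizing vertex. This vertex is locally constant, hence constant on the chamber.

(ii) By (i), the edge condition is equivalent to additivity on simple $k$-comonotone pairs. For a general pair, choose a dense sequence in its support and replace $(Y,Z)$ by the nearest of the first $j$ points. The resulting simple pairs are $k$-comonotone. They converge in $L^p$, by dominated convergence if $p<\infty$ and by compactness of the support if $p=\infty$. Continuity of $\mathcal R$ completes the proof. □

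**Example 2.3** (finite order).

(a) The measure (1) and all spectral measures are comonotone additive [14], so they have order one.

(b) With independent copies $Z_i$ of $Z$, let $\mathcal R(Z)=\frac1k\mathrm E\max\{\sum_{i\le k}Z_i,\sum_{k<i\le2k}Z_i\}$. Then $\sigma$ is a linear function plus a positive combination of all $|a^Tz|$, $a\in\mathcal A_k$. The vector $(k,-1,1-k)$ is primitive. Hence the order is exactly $k$ whenever $\Omega$ has a partition with $N=3$.

(c) Let $\Omega$ be a finite metric space with integer distances at most $\bar d$, where $\bar d\ge1$, and let $P$ have full support. The worst-case expectation over a 1-Wasserstein ball has order at most $2\bar d$, whatever the number of points.

To see this, note that the admissible transport plans form a product of simplices cut by one inequality $d^T\pi\le\varepsilon$. Its edges have directions $u$ or $(d^Tu')u-(d^Tu)u'$, where $u,u'$ are differences of two unit vectors. These directions have $\ell_1$-norm at most $4\bar d$. Every edge of a marginal is parallel to the image of such a direction under summation of coordinates.

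**Example 2.4** (infinite order). Let $P$ be atomless, $N=3$ and $P_i=P(E_i)$.

(a) For the mean-semideviation $\mathrm EZ+\rho\,\mathrm E[Z-\mathrm EZ]^+$, $0<\rho\le1$, the marginal has an edge parallel to $(1-P_1,-P_2,-P_3)$. The ratio $P_2/P_3$ can be irrational.

(b) For the expectile of level $\tau\in(1/2,1)$, the marginal is given by $(1-\tau)\pi_i/P_i\le\tau\pi_j/P_j$ for all $i,j$, see [3]. It has an edge direction with $a_1/a_3=(1-\tau)P_1/(\tau P_3)$, which can be irrational.

(c) For the entropic Value at Risk on $L^\infty$, the marginal is a relative entropy ball of positive radius [1]. For small $P_3$ it has a strictly convex boundary arc.

### 2.3. Mixed–integer value function

The next result shows that the value function differs from its relaxation only through periodic intercepts. The slopes come from all faces of $D$, not only from its vertices.

**Proposition 2.5.** Assume (A1)–(A3). There are a finite set $\Lambda\subset\mathbb Q^s$, a positive integer $M$, a constant $K_0$ and $M\mathbb Z^s$-periodic Borel functions $\psi_\lambda:\mathbb R^s\to[0,K_0]$ such that

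$$\Phi(z)=\max_{\lambda\in\Lambda}\{\lambda^Tz+\psi_\lambda(z)\},\qquad\bar\Phi(z)=\max_{\lambda\in\Lambda}\lambda^Tz,\qquad z\in\mathbb R^s. \tag{4}$$

*Proof.* By (A1)–(A3), $D$ is a nonempty rational polytope. Let $\Lambda$ contain one rational point from the relative interior of each nonempty face. It includes the vertices, so the second identity holds.

For $\lambda\in\Lambda$ let $J=\{j:W_j^T\lambda=q_j\}$, where $W_j$ are the columns of $W$. The normal cone $N_\lambda$ of $D$ at $\lambda$ is generated by the columns of the submatrix $W_J$. Let $U_\lambda$ be its linear span. The $s$-dimensional cones cover $\mathbb R^s$, and the relative boundary of each cone is a union of cones of smaller dimension. Put

$$\Phi_\lambda(z)=\Phi(z)-\lambda^Tz=\min\Big\{\sum_{j\notin J}(q_j-W_j^T\lambda)y_j:\ y\text{ feasible for }z\Big\}\ge0. \tag{5}$$

*Claim.* There are $C_0\ge2$ and a positive integer $M_0$ with the following property. Let $z$ be within distance $\delta$ of $N_\lambda$ and farther than $C_0(\delta+1)$ from its relative boundary. Let $M>C_0(\delta+1)$ be a multiple of $M_0$. Then $\Phi_\lambda(z+Mu)\ge\Phi_\lambda(z)$ for all $u\in\mathbb Z^s$.

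By rationality, we can choose $M_0$ so that $M_0(U_\lambda\cap\mathbb Z^s)\subset W_J\mathbb Z^J$ for every $\lambda$. We can also choose $\theta$ so that every point of $\ker W_J$ is within distance $\theta$ of an integer point of $\ker W_J$. The constants in $O(\cdot)$ below depend only on the second-stage problem.

The Lipschitz function $\bar\Phi(z)-\lambda^Tz$ vanishes on $N_\lambda$, so (2) gives $\Phi_\lambda(z)=O(\delta+1)$. Suppose that some $y$ feasible for $z+Mu$ has a cost in (5) smaller than $\Phi_\lambda(z)$. The coefficients in (5) are positive, so $y_j=O(\delta+1)$ for $j\notin J$. The point $\hat z=z-\sum_{j\notin J}W_jy_j$ thus satisfies

$$\|\hat z-z\|=O(\delta+1),\qquad\hat z+Mu=W_Jy_J\in U_\lambda .$$

Hence $M\operatorname{dist}(u,U_\lambda)=O(\delta+1)$. Integer points outside a rational subspace are bounded away from it. For large $C_0$ we get $u\in U_\lambda$. Then $\hat z\in U_\lambda$, and $Mu=W_Jv$ for an integer vector $v$.

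Both $\hat z-\theta W_J\mathbf 1$ and a point of $N_\lambda$ nearest to $z$ lie in $U_\lambda$ within distance $O(\delta+1)$ of $z$. For large $C_0$, the segment between them misses the relative boundary of $N_\lambda$. Therefore $\hat z=W_Ja$ for some $a\ge\theta\mathbf 1$.

The vector $a-y_J+v$ belongs to $\ker W_J$. Let $v'$ be an integer point of the kernel within distance $\theta$ of it. Then $y_J-v+v'$ is nonnegative, differs from $y_J$ by an integer vector, and is mapped to $\hat z$ by $W_J$. Substituting it for $y_J$ gives a point feasible for $z$ with unchanged cost in (5). This contradiction proves the claim.

Now put $\delta_s=0$ and $\delta_{i-1}=C_0(\delta_i+1)$ for $i=s,\dots,1$. Fix a multiple $M>C_0(\delta_0+1)$ of $M_0$, and define

$$\psi_\lambda(z)=\inf_{u\in\mathbb Z^s}\Phi_\lambda(z+Mu).$$

These functions are Borel, periodic, nonnegative and bounded, and $\psi_\lambda\le\Phi_\lambda$.

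Given $z$, take the least $i$ such that $z$ is within distance $\delta_i$ of an $i$-dimensional cone $N_\lambda$. All cones of smaller dimension are farther than $C_0(\delta_i+1)$ from $z$. The claim gives $\psi_\lambda(z)=\Phi_\lambda(z)$, and (4) follows. □

## 3. LOCAL AND GLOBAL OPTIMALITY

### 3.1. An exchange inequality

**Lemma 3.1.** Let $G$ be convex on an open convex set $U$, and affine on each cell into which finitely many affine hyperplanes divide $U$. Suppose that $(w^Td)(w^Te)\ge0$ for the normal $w$ of each of these hyperplanes. Then

$$G(u+d)+G(u+e)\le G(u)+G(u+d+e)$$

whenever the four points lie in $U$.

*Proof.* For almost every $u$, the segment $[u,u+e]$ has its endpoints off the hyperplanes and crosses them one at a time. At a crossing, orient the normal so that $w^Te>0$. Then $w^Td\ge0$. By continuity and convexity, the gradient changes by a nonnegative multiple of $w$. Thus $\nabla G(u+e)^Td\ge\nabla G(u)^Td$ almost everywhere. Integration in the direction $d$ gives the inequality for almost every $u$, and continuity gives it for all $u$. □

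Fix $k$ and a positive integer $L$ with $L\Lambda\subset\mathbb Z^s$. Put

$$K=2kLK_0,\qquad H=2k\Delta\max\Big\{1,\max_{\lambda\in\Lambda}\|L\lambda\|_1\Big\},\qquad\mathcal N=\{w\in\mathbb Z^n:\|w\|\le H\}.$$

Formula (4) makes $F$ convex on each coset of $M\mathbb Z^n$. The difficulty is to compare different cosets, because the periodic terms reorder the scenarios and so change the weights that $\mathcal R$ gives them. We handle this by interpolating the intercepts with one extra variable.

**Proposition 3.2.** Assume (A1)–(A4), and let $\mathcal R$ have order at most $k$. Let $g_1,\dots,g_n\in\mathbb Z^n$ be pairwise $\mathcal N$-conformal, and let

$$x'-x=\sum_jt_jg_j,\qquad d=\sum_jm_jg_j,\qquad t_j\ge0,\quad m_j\in M\mathbb Z,\quad0\le m_j\le[t_j-K]^+ .$$

Then

$$F(x+d)+F(x'-d)\le F(x)+F(x'), \tag{6}$$

$$\bar F(x+d)+F(x'-d)\le\bar F(x)+F(x'). \tag{7}$$

If $x,x'\in\bar X$, then $x+d$ and $x'-d$ belong to $\bar X$.

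*Proof.* Every row $w^T$ of $A$ belongs to $\mathcal N$, so the numbers $w^Tg_j$ have a common weak sign. Hence $w^T(x+d)$ and $w^T(x'-d)$ lie between $w^Tx$ and $w^Tx'$. This proves the last assertion.

The linear term cancels in (6) and (7), so let $c=0$. Put $\psi^0_\lambda=\psi_\lambda(h-Tx)$ for (6) and $\psi^0_\lambda=0$ for (7). Define the random variables

$$\xi_\lambda=\lambda^T(h-Tx)+\psi^0_\lambda,\qquad\beta_\lambda=\psi_\lambda(h-Tx')-\psi^0_\lambda,$$

so that $|\beta_\lambda|\le K_0$. For $(u,\tau)\in\mathbb R^n\times\mathbb R$ put

$$\ell_\lambda(u,\tau)=\xi_\lambda-\lambda^TTu+\tau\beta_\lambda,\qquad G(u,\tau)=\mathcal R\Big(\max_{\lambda\in\Lambda}\ell_\lambda(u,\tau)\Big).$$

The function $G$ is convex, since $\mathcal R$ is monotone and convex. Let $e=x'-x-d$. As $Td\in M\mathbb Z^s$, formula (4) shows that the required inequality is

$$G(d,0)+G(e,1)\le G(0,0)+G(d+e,1). \tag{8}$$

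We prove (8) for arbitrary $\xi_\lambda\in L^p$ and $|\beta_\lambda|\le K_0$. By continuity of $\mathcal R$ we may take these variables simple. Since $T$ has finitely many values, there is then a partition $E_1,\dots,E_N$ on which $\ell_\lambda$ equals deterministic affine functions $\ell_{i\lambda}$.

Form all sums of $k$ of the functions $\ell_{i\lambda}$ minus $k$ of them, with repetitions allowed. The zero sets of the nonconstant ones divide $\mathbb R^{n+1}$ into cells. The differences $\ell_{i\lambda}-\ell_{i\lambda'}$ are among the functions formed. So on a cell, each $z_i=\max_\lambda\ell_{i\lambda}$ coincides with a single $\ell_{i\lambda}$. Consequently $a^Tz$ has constant sign on the cell for every $a\in\mathcal A_k$. Any two values of $z$ on the cell are therefore $\mathcal A_k$-conformal. Additivity and homogeneity show that $G=\sigma(z)$ is affine on the cell.

After multiplication by $L$, every normal has the form $(w,\beta)$ with $w\in\mathcal N$ and $|\beta|\le K$. Suppose that $w^Td>0$. Then $m_j>0$ and $w^Tg_j\ge1$ for some $j$. Conformality gives $w^Tg_i\ge0$ for all $i$, so

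$$w^Te+\beta=\sum_i(t_i-m_i)w^Tg_i+\beta\ge(t_j-m_j)-K\ge0 .$$

The case $w^Td<0$ is symmetric. Lemma 3.1, applied to the directions $(d,0)$ and $(e,1)$, gives (8). □

### 3.2. The radius

Put

$$\Gamma=(nH)^{n-1},\qquad r=n(M+K)\Gamma. \tag{9}$$

Then $1\le r\le(Ckn)^n\Delta^{n-1}$, where $C$ depends only on the second-stage problem.

Call $d$ a *test step* if $\|d\|\le r$, or if $d$ is an integer multiple of $Mg$ for some $g\in\mathbb Z^n$ with $\|g\|\le\Gamma$. For $x\in X$ define

$$\operatorname{gap}(x)=\sup\{F(x)-F(x+d):\ d\text{ a test step},\ x+d\in X\}.$$

Computing it requires one problem on a ball and finitely many searches along lines. By (4), the values of $F$ in each search form a convex sequence.

**Theorem 3.3.** Assume (A1)–(A4), and let $\mathcal R$ have order at most $k$. Then (L), (P) and (C) hold with the radius (9). Moreover, for every $x\in X$,

$$F(x)-(n+1)\operatorname{gap}(x)\le\inf_XF\le F(x)-\operatorname{gap}(x). \tag{10}$$

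*Proof.* For $v=x'-x\neq0$ consider the cone

$$\{u\in\mathbb R^n:\ w^Tu\ge0\text{ for all }w\in\mathcal N\text{ with }w^Tv\ge0\}.$$

It contains $v$ and lies in one orthant, and any two of its elements are $\mathcal N$-conformal. By Cramer's rule, its extreme rays have integer generators of norm at most $\Gamma$. Carathéodory's theorem gives $v=\sum_{j=1}^nt_jg_j$ with such generators and $t_j\ge0$.

Let $x,x'\in X$ and $\|v\|>r$. Then some $t_j$ exceeds $M+K$, and Proposition 3.2 applies to $d=Mg_j$. We obtain (6), together with

$$x+d,\ x'-d\in X,\qquad\|d\|\le r,\qquad\|v-d\|_1\le\|v\|_1-1 .$$

(L) If $x$ minimizes $F$ over $X\cap\mathbb B(x,r)$, then (6) gives $F(x'-d)\le F(x')$. Finitely many such moves bring $x'$ into the ball without increasing $F$. Hence $F(x)\le F(x')$.

(C) By (6), either $F(x+d)\le F(x)$ or $F(x'-d)\le F(x')$. So one of the two points can be moved towards the other inside the level set. Repeat until their distance is at most $r$.

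For the remaining assertions let $m_j$ be the largest multiple of $M$ not exceeding $[t_j-K]^+$. Put $d_j=m_jg_j$, $d=\sum_{j=1}^nd_j$ and $d_0=v-d$. Then $\|d_0\|\le r$.

(P) Take $x=\bar x$ and any $x'\in X$. Since $\bar x+d\in\bar X$, inequality (7) gives $F(x'-d)\le F(x')$. The point $x'-d=\bar x+d_0$ belongs to $X\cap\mathbb B(\bar x,r)$.

Finally let $x,x'\in X$. Apply (6) with $d_1$, then to the pair $x,\ x'-d_1$ with $d_2$, and so on. This yields

$$F(x')-F(x)\ge\sum_{j=0}^n\big(F(x+d_j)-F(x)\big)\ge-(n+1)\operatorname{gap}(x),$$

because all $d_j$ are feasible test steps. The upper bound in (10) is immediate. □

**Remark 3.4.** The following examples use mean-CVaR and $h=0$.

(a) *The exponent of $\Delta$ is optimal.* Let $\Phi(z)=|z_1|+\operatorname{dist}(z_2,\mathbb Z)$ and $X=\mathbb R^n$, with $\Delta$ an integer. Take $n$ equiprobable scenarios with losses $\operatorname{dist}(x_1,\mathbb Z)$ and $|x_{j+1}-\Delta x_j|$, $j<n$. The risk vanishes exactly at the integer multiples of $(1,\Delta,\dots,\Delta^{n-1})$. On a ball $\mathbb B(0,r')$ with $r'<\Delta^{n-1}$ it dominates a positive multiple of $\|x\|$. For $c^Tx=-\varepsilon x_1$ with small $\varepsilon>0$, the origin is optimal in this ball but not globally.

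(b) *Bounded real technology matrices do not suffice.* Let $n=1$ and $\Phi(z)=\operatorname{dist}(z,\mathbb Z)$. Let $T$ equal $1$ or $1+1/j$ with equal probabilities. The risk vanishes exactly on $j\mathbb Z$, so the same argument forces a radius of at least $j$.

(c) *Bounded real recourse costs do not suffice.* Let $\theta=1+1/j$, $\Phi(z)=z_1^++\theta z_2^+$ and $X=\mathbb Z^2_+$. Take two equiprobable losses $x_1$ and $\theta x_2$, with $\rho=1$ and $\alpha=1/2$. For suitable $c$ we get $F(x)=\frac12|x_1-\theta x_2|-\varepsilon x_1$. The radius must again be at least $j$.

### 3.3. Characterization of the risk measures

We say that $\mathcal R$ has a property *uniformly* if, for every $n$, every $\Delta$ and every second-stage problem satisfying (A1)–(A3), one radius gives that property for all $n_1,A,b,c,h,T$ satisfying (A4).

**Theorem 3.5.** For a coherent risk measure $\mathcal R:L^p\to\mathbb R$ the following are equivalent:

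(i) $\mathcal R$ has property (L) uniformly;

(ii) $\mathcal R$ has property (P) uniformly;

(iii) $\mathcal R$ has property (C) uniformly;

(iv) $\mathcal R$ has finite order;

(v) for some $k$, all marginals of $\mathcal R$ are polytopes whose edges are parallel to nonzero integer vectors of $\ell_1$-norm at most $2k$.

*Proof.* Proposition 2.2 gives (iv) ⇔ (v), and Theorem 3.3 shows that (iv) implies (i)–(iii). Assume one of (i)–(iii). We prove (v).

*Step 1: test models.* Let $X=[0,B]^n$ with $B$ a positive integer and no integer variables. Let

$$\Phi(z_0,\dots,z_n)=z_0^++2\sum_{j=1}^n\operatorname{dist}(z_j,\mathbb Z).$$

This is a value function satisfying (A1)–(A3), with $\bar\Phi(z)=z_0^+$. For disjoint events $E'_1,\dots,E'_n$ and a simple random variable $h_0\ge0$, choose $h$ and $T$ so that $z_0=h_0+\sum_jx_j1_{E'_j}$ and $z_j=x_j$. Then $\Delta=1$, and on $X$

$$\bar F(x)=c^Tx+f(x),\qquad F(x)=\bar F(x)+2\sum_j\operatorname{dist}(x_j,\mathbb Z),\qquad f(x)=\mathcal R\Big(h_0+\sum_jx_j1_{E'_j}\Big).$$

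Let the positive integer $r_n$ be a radius for the assumed property in all these models.

In each coordinate $f$ is nondecreasing and 1-Lipschitz. Between consecutive integers it therefore differs from its chord by at most $\operatorname{dist}(x_j,\mathbb Z)$. So any fractional coordinate can be rounded up or down with a strict decrease of $F$. In particular, all minimizers of $F$ are integer.

We claim:

$$\text{if the minimizers of }F\text{ are exactly }u,u+g,\dots,u+lg\text{ with }l\ge1,\text{ then }\|g\|\le2r_n. \tag{11}$$

Suppose that $\|g\|>2r_n$. This contradicts (C) at once.

For (L), replace $c$ by $c-\varepsilon g$ with small $\varepsilon>0$. Then $u$ is still the best integer point of $X\cap\mathbb B(u,r_n)$. By rounding, it minimizes $F$ over this set. But $u+g$ is better, which contradicts (L).

For (P), note that the costs $c+\varepsilon g$ and $c-\varepsilon g$ have the unique minimizers $u$ and $u+lg$, respectively. The corresponding relaxed minimizers lie within distance $r_n$ of these points. Letting $\varepsilon\to0$, we see that the relaxed solution set for $c$ meets both $\mathbb B(u,r_n)$ and $\mathbb B(u+lg,r_n)$. This set is convex. By (P) it is covered by the disjoint closed balls $\mathbb B(u+ig,r_n)$, $0\le i\le l$, which is impossible. This proves (11).

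*Step 2: every marginal is a polytope with rational edge directions.* Fix a partition $E_1,\dots,E_N$ with $N\ge2$. Use the test model with $n=N$, $E'_j=E_j$ and $h_0=0$, so that $f=\sigma$.

Let $\hat f$ be the largest convex function on $X$ that does not exceed $f$ at the integer points. It is polyhedral and equals $f$ at those points. Also $f\le\hat f\le f+1$, since $f$ is convex and 1-Lipschitz.

The domains of linearity of $\hat f$ are polytopes with integer vertices. Each of their edges is the set of minimizers of $c^Tx+\hat f(x)$ for some $c$. For that $c$, the minimizers of $F$ are the integer points of the edge. By (11), every edge has a primitive direction of norm at most $2r_N$. The direction space of a facet is spanned by its edge directions. Hence all facets have normals in a finite set $\mathcal A\subset\mathbb Z^N$ which does not depend on $B$.

Let $z,z'$ be $\mathcal A$-conformal, and choose $\theta>0$ with $\theta(\|z\|+\|z'\|)<1/2$. Apply Lemma 3.1 to $\hat f$ with $u=(B/2)\mathbf 1$, $d=B\theta z$ and $e=B\theta z'$. Since $f(u+v)=B/2+\sigma(v)$, we get

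$$0\le B\theta\big(\sigma(z)+\sigma(z')-\sigma(z+z')\big)\le2 .$$

Let $B\to\infty$. Then $\sigma$ is additive on $\mathcal A$-conformal pairs, and Proposition 2.2(i) applies.

*Step 3: the edge directions are bounded independently of the partition.* Let $[\pi,\pi']$ be an edge of the marginal $Q$. Write $\pi'-\pi=\theta a$ with $\theta>0$ and $a$ a primitive integer vector. The entries of $a$ sum to zero. Choose $z$ whose maximizers over $Q$ form exactly this edge. After adding a constant, we may assume $z\ge0$. For all small $v$,

$$\sigma(z+v)=\sigma(z)+\pi^Tv+\theta[a^Tv]^+ .$$

Let $I_+$ and $I_-$ index the positive and negative entries of $a$. Write $a(I)=\sum_{i\in I}a_i$ and $\kappa=a(I_+)=\|a\|_1/2$.

For nonempty $I\subset I_+$ use the test model with $n=2$, $B=\kappa$ and

$$E'_1=\bigcup_{i\in I}E_i,\qquad E'_2=\bigcup_{i\in I_-}E_i,\qquad h_0=t\sum_iz_i1_{E_i}.$$

For large $t$, homogeneity shows that $f$ equals an affine function plus $\frac\theta2|a(I)x_1-\kappa x_2|$ on $X$. Choose $c$ to cancel the linear part. The minimizers of $F$ are then the integer multiples of $(\kappa,a(I))/\gcd(\kappa,a(I))$ in $X$. By (11),

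$$\frac{\kappa}{\gcd(\kappa,a(I))}\le2r_2. \tag{12}$$

This also holds for $I=\emptyset$. By symmetry, it holds for all $I\subset I_-$.

Write $\kappa=\kappa_+\kappa_-$. Here $\kappa_+$ is the product of the maximal prime powers in $\kappa$ whose prime fails to divide some positive entry of $a$. Since $a$ is primitive, each prime factor of $\kappa_-$ fails to divide some negative entry.

Choose $I\subset I_+$ uniformly at random. A prime factor of $\kappa_+$ fails to divide $a(I)$ with probability at least $1/2$, as one sees by adding or removing an index whose entry it does not divide. In that event its full power in $\kappa$ divides the left side of (12). Taking expected logarithms gives $\kappa_+\le(2r_2)^2$. In the same way $\kappa_-\le(2r_2)^2$.

Thus (v) holds with $k=(2r_2)^4$. □

**Remark 3.6.** The characterization is quantitative. If $\mathcal R$ has order exactly $k$, Step 3 and Theorem 3.3 show that the least integer radius of the two-variable test models lies between $k^{1/4}/2$ and a constant multiple of $k^2$. For example, mean-semideviation on $N\ge2$ equiprobable scenarios has edge directions $Ne_i-\mathbf 1$, hence order $N-1$. So its radius must grow with the number of scenarios, while that of mean-CVaR does not.

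## 4. CONTAMINATION TECHNIQUES AND GLOBAL STABILITY

We return to the mean-CVaR measure (1) and assume (A1)–(A3). Let $\mu$ and $\nu$ be distributions of $(h,T)$ for which (A4) holds with $p=1$ and the same $\Delta$. Put $\mu^t=(1-t)\mu+t\nu$ for $t\in[0,1]$.

Write $F_t$ for the objective under $\mu^t$, $\varphi(t)$ for its infimum over $X$, and $S(t)$ for its set of minimizers. For a bounded open set $V$ meeting $X$, let $\varphi_V(t)$ and $S_V(t)$ be the corresponding objects over $X\cap\operatorname{cl}V$, as in [6]. Let $r$ be the radius (9) for $k=1$. It does not depend on $\mu,\nu,t,\rho,\alpha,b$ or $c$.

**Corollary 4.1.** Under these assumptions the following hold.

(i) If $\mathbb B(x,r)\subset V$ for every $x\in S_V(0)$, then $S_V(t)=S(t)$ and $\varphi_V(t)=\varphi(t)$ for all sufficiently small $t\ge0$.

(ii) Let $X$ be nonempty and bounded, $x\in S(0)$ and $x'\in S(1)$. There are $0=t_0\le t_1\le\dots\le t_J=1$ and $x_j\in S(t_j)$ with $x_0=x$, $x_J=x'$ and $\|x_{j+1}-x_j\|\le r$.

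*Proof.* On a compact set of decisions, (2) gives a majorant of the absolute loss which is integrable under both $\mu$ and $\nu$. By Markov's inequality, the Values at Risk lie in one compact interval for all these decisions and all $t$. Restrict $\eta$ in (1) to this interval. The expression to be minimized is affine in $t$ with uniformly bounded slope. By Fatou's lemma it is lower semicontinuous in $(x,\eta)$.

Thus $F_t(x)$ is lower semicontinuous in $x$ and uniformly Lipschitz in $t$. On a nonempty compact feasible set, the solution sets are therefore nonempty, compact and upper semicontinuous in $t$.

(i) By compactness and upper semicontinuity, $\mathbb B(x,r)\subset V$ for all $x\in S_V(t)$ when $t$ is small. Property (L) gives $S_V(t)\subset S(t)$ and $\varphi_V(t)=\varphi(t)$. A step of length at most $r$ from $S_V(t)$ to a point of $S(t)$ ends in $V$, hence in $S_V(t)$. So (C) gives $S(t)=S_V(t)$.

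(ii) Call $t$ reachable if a chain of the required kind leads from $x$ to a point of $S(t)$ at time $t$. By (C), it can then be continued to any point of $S(t)$. Let $t^*$ be the supremum of the reachable times. For $t$ near $t^*$, every point of $S(t)$ is within distance $1\le r$ of $S(t^*)$. Hence $t^*$ is reachable. If $t^*<1$, slightly larger times are reachable as well, which is impossible. So $t^*=1$. □

Under the condition in (i), whenever the derivative formula of [6, Theorem 3.1] applies, it gives the derivative of the *global* optimal value. Part (ii) says that optimal decisions can be followed along the whole contamination path by steps of a size fixed in advance.

The contamination bounds can also be evaluated globally. Suppose that the two relaxed problems for $\mu$ and $\nu$ have optimal solutions. By (P), both values on the left of the concavity bound

$$(1-t)\varphi(0)+t\varphi(1)\le\varphi(t)$$

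are obtained from a convex problem followed by a problem on a ball of radius $r$. For a fixed $t$, inequality (10) determines the global optimality gap of any decision up to the factor $n+1$. By Theorem 3.5, no distribution-free reduction to balls is possible for all models when the risk measure has infinite order.
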